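# A SHORT PROOF OF STRONG CONVERGENCE OF A FORWARD-BACKWARD METHOD FOR SPLIT EQUILIBRIUM, VARIATIONAL INCLUSION, AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uzor, Alakoya, and Mewomo proved that an inertial viscosity method converges strongly to a common solution of a monotone split equilibrium problem, a monotone variational inclusion, and a fixed point problem for finitely many multivalued demicontractive mappings in Hilbert spaces. Their hypotheses include the existence of a common solution, an inverse strongly monotone forward operator, demiclosedness and endpoint conditions, and standard restrictions on the parameters. We give a short proof of their theorem with no additional hypothesis. The proof examines one inequality at those indices where the squared distance to the solution fails to drop by a fixed multiple of the viscosity parameter. It needs neither a preliminary proof that the iterates are bounded nor a convergence lemma for real recursions. It also shows that the upper semicontinuity imposed on the second bifunction can be omitted.

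**Keywords.** Forward-backward splitting; Multivalued demicontractive mapping; Split equilibrium problem; Strong convergence; Viscosity method.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem of Blum and Oettli [1] for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F):=\{x\in C: F(x,y)\ge 0\ \text{ for all } y\in C\}.$$
Two such problems, posed in Hilbert spaces $H_1$ and $H_2$ and linked by a bounded linear operator $G:H_1\to H_2$, form a split equilibrium problem. Its solution set is
$$SEP(F_1,F_2):=\{x\in EP(F_1): Gx\in EP(F_2)\}.$$
The variational inclusion problem asks for a zero of a sum $Q+V$ of monotone operators, and is commonly treated by splitting methods [2]. The fixed point problem for a multivalued mapping $S$ asks for a point of $Fix(S):=\{x:x\in Sx\}$. This paper concerns the common solution set
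$$\Upsilon:=SEP(F_1,F_2)\cap(Q+V)^{-1}(0)\cap\bigcap_{i=1}^m Fix(S_i).\tag{1.1}$$

In 2018, Abass et al. [3] combined the split equilibrium and fixed point problems, and in 2019 Cholamjiak et al. [4] combined the split equilibrium and inclusion problems. In 2023, Uzor, Alakoya, and Mewomo [5] treated all three by the iteration
$$\begin{cases}
l_n=x_n+\nu_n(x_n-x_{n-1}),\\
g_n=T^{F_1}_{r_n}\big(l_n+\gamma_nG^*(T^{F_2}_{s_n}-I)Gl_n\big),\\
t_n=\beta_{n,0}g_n+\sum_{i=1}^m\beta_{n,i}h_{n,i},\quad h_{n,i}\in S_ig_n,\\
z_n=(I+\lambda_nQ)^{-1}(I-\lambda_nV)t_n,\\
x_{n+1}=\psi_n\eta f(l_n)+(I-\psi_nD)z_n.
\end{cases}\tag{1.2}$$
The last line is a viscosity step in the manner of Moudafi [6] and Marino and Xu [7]. Under Conditions B and C of Section 3, together with upper semicontinuity of $F_2$ in its first argument, they showed that $\{x_n\}$ converges strongly to a point of $\Upsilon$ [5, Theorem 4.1].

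Their proof has three stages. It shows that the iterates are bounded, derives recursive estimates, and applies a lemma on real sequences that goes back to Saejung and Yotkaew [8]. This is the usual pattern, and the lemmas of Xu [9], Maingé [10], and He and Yang [11] play the same role elsewhere. Hirstoaga [12] and Aoyama and Kohsaka [13] gave general convergence theorems for sequences of quasi-nonexpansive mappings. Cegielski et al. [14] showed that regularity of such sequences is preserved by products and convex combinations. A reduction of (1.2) to these results would leave the convergence argument inside the quoted theorems.

Recently, Barros et al. [15, Lemma 3.1] used a short scalar lemma to analyze Halpern iterations in $\mathbb R^n$. The closest concise treatment known to us is that of Sulaver [16, Lemmas 2.1–2.3 and Theorem 4.1]. It concerns a different split iteration, without inertia or the operator $D$, and it allows vanishing resolvent parameters, which we do not consider. It also passes through the three stages above.

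We prove the theorem of [5] directly. The proof has the following features:

(i) there is no boundedness stage, because a bound is needed only on one set of indices, where the main inequality supplies it;

(ii) no recursion is solved, and no lemma on real sequences is quoted;

(iii) the two equilibrium problems and the inclusion are handled by one limit argument;

(iv) neither upper semicontinuity of $F_2$ nor self-adjointness of $D$ is used.

Several ingredients are known. Adding the decreases produced by successive steps is standard for quasi-nonexpansive mappings [14]. Comparing an iterate with the last exceptional one before it is Maingé's device [10]. Separating the steps that gain a fixed multiple of the step size from the others is familiar from subgradient methods [17], and a related threshold appears in [16, Lemma 2.2]. The monotone operator attached to a bifunction can be found in [18]. Reading the viscosity step as a descent step is the viewpoint of Yamada [19]. Our contribution is to arrange these ideas around the single inequality (4.7).

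Section 2 collects definitions and two elementary observations. Section 3 states the hypotheses and the algorithm, and Section 4 proves convergence. Section 5 illustrates point (iv), and Section 6 concludes.

## 2. PRELIMINARIES

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use basic Hilbert space facts [20] and the Banach contraction principle. In particular, the metric projection $P_C$ is nonexpansive, and
$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,y-z\rangle\le0\ \text{ for all }y\in C.\tag{2.1}$$

An operator $M:H\to2^H$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in My$ and $v'\in My'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. For $\sigma>0$, a mapping $V:H\to H$ is *$\sigma$-inverse strongly monotone* if
$$\langle Vx-Vy,x-y\rangle\ge\sigma\|Vx-Vy\|^2\quad\text{for all }x,y\in H.$$
Such a mapping is monotone and, by the Cauchy–Schwarz inequality, $\frac1\sigma$-Lipschitz.

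Let $CB(C)$ be the family of nonempty closed bounded subsets of $C$, with the Pompeiu–Hausdorff metric $\mathcal H$. For $0\le\kappa<1$, a mapping $S:C\to CB(C)$ is *$\kappa$-demicontractive* if $Fix(S)\neq\emptyset$ and
$$\mathcal H(Sg,Sp)^2\le\|g-p\|^2+\kappa\, d(g,Sg)^2\quad\text{for all }g\in C,\ p\in Fix(S).$$
We call $I-S$ *demiclosed at zero* if $g_n\rightharpoonup x$, $h_n\in Sg_n$, and $g_n-h_n\to0$ together imply $x\in Fix(S)$.

**Assumption 2.1.** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

We quote two classical results on resolvents, which are already needed to define (1.2). Let $r>0$.

- ([1, 21]) Under Assumption 2.1, for each $x\in H$ there is exactly one $z\in C$, denoted by $T_r^Fx$, such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.
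- ([22]) If $Q$ is maximal monotone, then $J_r^Q:=(I+rQ)^{-1}$ is a single-valued nonexpansive mapping defined on all of $H$.

The next two observations are standard, and we include their proofs.

**Lemma 2.1.** *Let $M:H\to2^H$ be monotone, with $I+rM$ surjective for some $r>0$. Then $M^{-1}(0)$ is closed and convex. Moreover, if $v_n\in My_n$, $v_n\to0$, and $y_n\rightharpoonup x$, then $0\in Mx$.*

*Proof.* We claim that
$$0\in Mx\iff\langle v,y-x\rangle\ge0\ \text{ whenever }v\in My.$$
Monotonicity gives the forward implication. For the converse, write $x=y+rv$ with $v\in My$. Then $-r\|v\|^2\ge0$, so $v=0$ and $y=x$.

The claim describes $M^{-1}(0)$ by continuous affine inequalities, which proves the first assertion. For the second, pass to the limit in $\langle v-v_n,y-y_n\rangle\ge0$ and apply the claim. $\square$

Lemma 2.1 applies to the following two operators.

(a) For $F$ satisfying Assumption 2.1, put
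$$M_Fx:=\{v\in H:F(x,y)\ge\langle v,y-x\rangle\ \text{ for all }y\in C\}\quad(x\in C),$$
and $M_Fx:=\emptyset$ for $x\notin C$. This operator is monotone by $(A_2)$. The definitions give $M_F^{-1}(0)=EP(F)$ and $(x-T_r^Fx)/r\in M_F(T_r^Fx)$ for all $x\in H$. In particular, $I+rM_F$ is surjective.

(b) If $Q$ is maximal monotone and $V$ is $\sigma$-inverse strongly monotone, then $Q+V$ is monotone. For $0<r<\sigma$ and any $x\in H$, the contraction $y\mapsto J_r^Q(x-rVy)$ has a fixed point $y$, and then $x\in y+r(Q+V)y$.

**Lemma 2.2.** *Let $S_1,\dots,S_m:C\to CB(C)$ be $\kappa$-demicontractive, with $S_ip=\{p\}$ at every common fixed point $p$. A point $p\in C$ is a common fixed point if and only if*
$$2\langle g-h,g-p\rangle\ge(1-\kappa)\|g-h\|^2\quad\text{for all }i,\ g\in C,\ h\in S_ig.\tag{2.2}$$
*In particular, $\bigcap_{i=1}^mFix(S_i)$ is closed and convex.*

*Proof.* If $p$ is a common fixed point and $h\in S_ig$, then
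$$\|h-p\|^2\le\mathcal H(S_ig,S_ip)^2\le\|g-p\|^2+\kappa\|g-h\|^2.$$
Expanding $\|h-p\|^2=\|(g-p)-(g-h)\|^2$ gives (2.2). Conversely, (2.2) with $g=p$ forces $S_ip=\{p\}$ for every $i$. $\square$

## 3. THE ALGORITHM

The following are the hypotheses of [5], with the upper semicontinuity of $F_2$ left out.

**Condition B**

$(B_1)$ For $j=1,2$, the set $C_j$ is nonempty, closed, and convex in the real Hilbert space $H_j$.

$(B_2)$ The operator $G:H_1\to H_2$ is bounded and linear, $Q:H_1\to2^{H_1}$ is maximal monotone, and $V:H_1\to H_1$ is $\sigma$-inverse strongly monotone.

$(B_3)$ For $j=1,2$, the bifunction $F_j:C_j\times C_j\to\mathbb R$ satisfies Assumption 2.1.

$(B_4)$ The bounded linear operator $D:H_1\to H_1$ satisfies $\langle Dx,x\rangle\ge\bar\eta\|x\|^2$ for all $x$, the mapping $f:H_1\to H_1$ is $\rho$-Lipschitz with $\rho\in(0,1)$, and $0<\eta<\bar\eta/\rho$.

$(B_5)$ For $1\le i\le m$, the mapping $S_i:C_1\to CB(C_1)$ is $\kappa_i$-demicontractive, $I-S_i$ is demiclosed at zero, and $S_ip=\{p\}$ at every common fixed point $p$. We put $\kappa:=\max_i\kappa_i$.

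$(B_6)$ The set $\Upsilon$ in (1.1) is nonempty.

**Condition C**

$(C_1)$ $\psi_n\in(0,1)$, $\psi_n\to0$, and $\sum_n\psi_n=\infty$.

$(C_2)$ $\beta_{n,i}\in(0,1)$, $\sum_{i=0}^m\beta_{n,i}=1$, and $\liminf_n(\beta_{n,0}-\kappa)\beta_{n,i}>0$ for $1\le i\le m$.

$(C_3)$ $\lambda_n>0$, $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\sigma$, and $0<\inf_n\phi_n\le\sup_n\phi_n<2$.

$(C_4)$ $\nu>0$, $\varepsilon_n>0$, and $\varepsilon_n/\psi_n\to0$.

$(C_5)$ $r_n,s_n>0$, $\liminf_nr_n>0$, and $\liminf_ns_n>0$.

We restate the method of [5], naming two intermediate vectors $e_n$ and $u_n$.

---

**Algorithm 3.1** (Uzor, Alakoya, and Mewomo)

**Step 0.** Take $x_0,x_1\in H_1$. For $n=1,2,\dots$, carry out Steps 1–4.

**Step 1.** Pick $\nu_n\in[0,\nu]$ with $\nu_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2.** Put $l_n=x_n+\nu_n(x_n-x_{n-1})$.

**Step 3.** Put
$$e_n=(I-T_{s_n}^{F_2})Gl_n,\qquad u_n=l_n-\gamma_nG^*e_n,\qquad g_n=T_{r_n}^{F_1}u_n.$$
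Here $\gamma_n=\phi_n\|e_n\|^2/\|G^*e_n\|^2$ if $e_n\ne0$. Otherwise $\gamma_n$ is a fixed number $\gamma\ge0$.

**Step 4.** Pick $h_{n,i}\in S_ig_n$ for $1\le i\le m$, and put
$$t_n=\beta_{n,0}g_n+\sum_{i=1}^m\beta_{n,i}h_{n,i},\qquad z_n=J^Q_{\lambda_n}(t_n-\lambda_nVt_n),$$
$$x_{n+1}=\psi_n\eta f(l_n)+(I-\psi_nD)z_n.$$

---

Conditions B and C are in force for the rest of this section and in Section 4. The three resolvent evaluations give the inclusions
$$\frac{e_n}{s_n}\in M_{F_2}(Gl_n-e_n),\qquad\frac{u_n-g_n}{r_n}\in M_{F_1}g_n,\qquad\frac{t_n-z_n}{\lambda_n}-Vt_n\in Qz_n.\tag{3.1}$$
We shall compare them with the inclusions satisfied by every $p\in\Upsilon$:
$$0\in M_{F_2}(Gp),\qquad 0\in M_{F_1}p,\qquad -Vp\in Qp.\tag{3.2}$$
We also set
$$A:=D-\eta f,\qquad\mu:=\bar\eta-\eta\rho>0,\qquad L:=\|D\|+\eta\rho.$$

**Lemma 3.1.** *The step size $\gamma_n$ is well defined. There is exactly one point $x^*$ with $x^*=P_\Upsilon(I-D+\eta f)(x^*)$, and it is characterized by*
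$$x^*\in\Upsilon,\qquad\langle Ax^*,y-x^*\rangle\ge0\quad\text{for all }y\in\Upsilon.\tag{3.3}$$

*Proof.* Let $p\in\Upsilon$. Monotonicity of $M_{F_2}$ gives $\langle e_n,Gl_n-e_n-Gp\rangle\ge0$, that is,
$$\langle G^*e_n,l_n-p\rangle\ge\|e_n\|^2.\tag{3.4}$$
Hence $G^*e_n\ne0$ whenever $e_n\ne0$.

By Lemmas 2.1 and 2.2, $\Upsilon$ is closed and convex. By (2.1), for every $\tau>0$ the fixed points of $P_\Upsilon(I-\tau A)$ are exactly the solutions of (3.3). The equation in the statement is the case $\tau=1$. Since $A$ is $L$-Lipschitz and $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$,
$$\|(I-\tau A)x-(I-\tau A)y\|^2\le(1-2\tau\mu+\tau^2L^2)\|x-y\|^2.$$
Thus $P_\Upsilon(I-\tau A)$ is a contraction for small $\tau$, and (3.3) has exactly one solution. $\square$

## 4. THE CONVERGENCE ANALYSIS

One lemma contains all that we need about the passage from $l_n$ to $z_n$.

**Lemma 4.1.** *Let $p\in\Upsilon$ and $\Delta_n:=\|l_n-p\|^2-\|z_n-p\|^2$. Then $\Delta_n\ge0$ for all large $n$. If $\Delta_n\to0$ and $z_n\rightharpoonup\hat x$ along a subsequence, then $\hat x\in\Upsilon$.*

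*Proof.* Write $E(x):=\|x-p\|^2$. We apply the identities
$$E(x)-E(y)=2\langle x-y,x-p\rangle-\|x-y\|^2=2\langle x-y,y-p\rangle+\|x-y\|^2$$
to the consecutive pairs in the list $l_n,u_n,g_n,t_n,z_n$.

The choice of $\gamma_n$ gives, also when $e_n=0$,
$$\|l_n-u_n\|^2=\phi_n\gamma_n\|e_n\|^2,\qquad\phi_n\|e_n\|\le\|G\|\,\|l_n-u_n\|.\tag{4.1}$$
From the equality and (3.4),
$$E(l_n)-E(u_n)\ge\Big(\frac2{\phi_n}-1\Big)\|l_n-u_n\|^2.\tag{4.2}$$

Monotonicity of $M_{F_1}$ gives $\langle u_n-g_n,g_n-p\rangle\ge0$, so
$$E(u_n)-E(g_n)\ge\|u_n-g_n\|^2.\tag{4.3}$$

Since $g_n-t_n=\sum_{i=1}^m\beta_{n,i}(g_n-h_{n,i})$, the Cauchy–Schwarz inequality gives
$$\|g_n-t_n\|^2\le(1-\beta_{n,0})\sum_{i=1}^m\beta_{n,i}\|g_n-h_{n,i}\|^2.$$
Together with (2.2), this yields
$$E(g_n)-E(t_n)\ge(\beta_{n,0}-\kappa)\sum_{i=1}^m\beta_{n,i}\|g_n-h_{n,i}\|^2.\tag{4.4}$$

Put $v_n:=Vt_n-Vp$. Monotonicity of $Q$ and inverse strong monotonicity of $V$ give
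$$\langle t_n-z_n,z_n-p\rangle\ge\lambda_n\langle v_n,z_n-p\rangle\ge\lambda_n\big(\sigma\|v_n\|^2-\|v_n\|\,\|t_n-z_n\|\big)\ge-\frac{\lambda_n}{4\sigma}\|t_n-z_n\|^2.$$
Therefore
$$E(t_n)-E(z_n)\ge\Big(1-\frac{\lambda_n}{2\sigma}\Big)\|t_n-z_n\|^2.\tag{4.5}$$

Add (4.2)–(4.5). By $(C_2)$ and $(C_3)$, there is $c>0$ such that, for all large $n$,
$$\Delta_n\ge c\Big(\|l_n-u_n\|^2+\|u_n-g_n\|^2+\sum_{i=1}^m\|g_n-h_{n,i}\|^2+\|t_n-z_n\|^2\Big).\tag{4.6}$$
This proves the first assertion.

Now let $\Delta_n\to0$ and $z_n\rightharpoonup\hat x$ along a subsequence, and take all limits along it. Every difference in (4.6) tends to zero. Hence $g_n-t_n\to0$ and, by (4.1), $e_n\to0$. It follows that $g_n\rightharpoonup\hat x$, $l_n\rightharpoonup\hat x$, and $Gl_n-e_n\rightharpoonup G\hat x$. Demiclosedness gives $\hat x\in Fix(S_i)$ for every $i$.

Add $Vz_n$ to both sides of the third inclusion in (3.1). The left sides of all three inclusions then tend strongly to zero, by $(C_3)$, $(C_5)$, and the Lipschitz continuity of $V$. Lemma 2.1 gives $0\in M_{F_2}(G\hat x)$, $0\in M_{F_1}\hat x$, and $0\in(Q+V)\hat x$. Thus $\hat x\in\Upsilon$. $\square$

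**Theorem 4.1.** *Under Conditions B and C, every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to the unique point $x^*\in\Upsilon$ with $x^*=P_\Upsilon(I-D+\eta f)(x^*)$.*

*Proof.* Take $p=x^*$ in Lemma 4.1, and put
$$q:=Ap,\qquad a_n:=\|x_n-p\|,\qquad b_n:=\|l_n-p\|,\qquad\theta_n:=\psi_n(\|q\|^2+L^2)+\frac{\varepsilon_n}{\psi_n}.$$
Then $\theta_n\to0$. Discarding finitely many indices, we may assume that $\Delta_n\ge0$, $\theta_n\le\mu$, and $4\bar\eta\psi_n\le1$. In particular, $\|z_n-p\|^2=b_n^2-\Delta_n\le b_n^2$.

*The main inequality.* We have $x_{n+1}=z_n-\psi_nw_n$, where
$$w_n:=Dz_n-\eta f(l_n)=q+D(z_n-p)-\eta\big(f(l_n)-f(p)\big).$$
By $(B_4)$,
$$\|w_n\|\le\|q\|+Lb_n,\qquad\langle w_n,z_n-p\rangle\ge\langle q,z_n-p\rangle+\mu b_n^2-\bar\eta\Delta_n.$$
Expanding squares and using $\|x_n-l_n\|\le\varepsilon_n$, we get
$$a_n^2\ge b_n^2-2\varepsilon_nb_n,\qquad a_{n+1}^2=b_n^2-\Delta_n-2\psi_n\langle w_n,z_n-p\rangle+\psi_n^2\|w_n\|^2.$$
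Subtracting and dividing by $\psi_n$ gives
$$\frac{a_n^2-a_{n+1}^2}{\psi_n}\ge\Big(\frac1{\psi_n}-2\bar\eta\Big)\Delta_n+2\mu b_n^2+2\langle q,z_n-p\rangle-\Big[\psi_n(\|q\|+Lb_n)^2+\frac{2\varepsilon_nb_n}{\psi_n}\Big].$$
By the Cauchy–Schwarz inequality and $2b_n\le1+b_n^2$, the bracket is at most $\theta_n(1+b_n^2)\le\theta_n+\mu b_n^2$. Hence
$$\frac{\Delta_n}{2\psi_n}+\mu b_n^2+2\langle q,z_n-p\rangle\le\frac{a_n^2-a_{n+1}^2}{\psi_n}+\theta_n.\tag{4.7}$$

*Indices of small progress.* Fix $\delta>0$, and let
$$N:=\{n:\ a_n^2-a_{n+1}^2\le\delta\psi_n\}.$$
This set is infinite, since otherwise $\sum_n\psi_n=\infty$ would force $a_n^2\to-\infty$.

For $n\in N$, the right side of (4.7) is at most $\delta+\theta_n$. Since $\langle q,z_n-p\rangle\ge-\|q\|b_n$,
$$\frac{\Delta_n}{2\psi_n}+\mu b_n^2-2\|q\|b_n\le\delta+\mu\qquad(n\in N).$$
So $b_n$ and $\Delta_n/\psi_n$ are bounded on $N$. Thus $\{z_n\}_{n\in N}$ is bounded, and $\Delta_n\to0$ along $N$.

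Choose a subsequence of $\{z_n\}_{n\in N}$ that realizes the lower limit of $\langle q,z_n-p\rangle$ along $N$ and converges weakly, say to $\hat x$. Lemma 4.1 gives $\hat x\in\Upsilon$, so (3.3) gives
$$\liminf_{n\in N}\,\langle q,z_n-p\rangle=\langle q,\hat x-p\rangle\ge0.$$
Returning to (4.7), we obtain $\limsup_{n\in N}b_n^2\le\delta/\mu$. Since $a_{n+1}\le b_n+\psi_n(\|q\|+Lb_n)$, also
$$\limsup_{n\in N}a_{n+1}^2\le\delta/\mu.\tag{4.8}$$

*The other indices.* If $n\notin N$, then $a_{n+1}<a_n$. Hence, for every $n\ge\min N$, we have $a_{n+1}\le a_{k(n)+1}$, where $k(n)$ is the largest element of $N$ not exceeding $n$. Since $N$ is infinite, $k(n)\to\infty$, and (4.8) gives
$$\limsup_{n\to\infty}a_n^2\le\delta/\mu.$$
As $\delta>0$ was arbitrary, $x_n\to x^*$. $\square$

The corollary in [5] follows as it does there.

**Corollary 4.2.** *For $1\le i\le m$, let $S_i$ map $C_1$ to the nonempty bounded proximinal subsets of $C_1$, and put*
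$$P_{S_i}x:=\{y\in S_ix:\|x-y\|=d(x,S_ix)\}.$$
*Assume Conditions B and C, with $(B_5)$ replaced by the requirement that each $P_{S_i}$ is $\kappa_i$-demicontractive and each $I-P_{S_i}$ is demiclosed at zero, where again $\kappa=\max_i\kappa_i$. If $h_{n,i}\in P_{S_i}g_n$ in Algorithm 3.1, then the conclusion of Theorem 4.1 holds.*

*Proof.* Proximinal sets are closed, so $P_{S_i}$ takes values in $CB(C_1)$. Also $Fix(P_{S_i})=Fix(S_i)$, and $P_{S_i}p=\{p\}$ on this set. Apply Theorem 4.1 to the mappings $P_{S_i}$. $\square$

**Remark 4.1.** The argument compares with earlier ones as follows.

(i) The boundedness results [5, Lemma 4.1] and [16, Lemma 2.1] have no counterpart here. Inequality (4.7) is derived without any bound on the iterates, and its quadratic term bounds them on $N$.

(ii) In [5], one long estimate (Lemma 4.2) controls $Vt_n-Vp$, $e_n$, and $g_n-h_{n,i}$. A second (Lemma 4.3) then controls $g_n-l_n$ and $t_n-z_n$. Here (4.6) controls all the required displacements at once.

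(iii) The work of the scalar lemmas [5, Lemmas 2.4 and 2.5] and [16, Lemma 2.2] is done by two observations: $N$ is infinite, and the distance to $x^*$ decreases at every step outside $N$.

(iv) Lemma 2.1 replaces the three separate limit arguments given in [5] for $F_1$, $F_2$, and $Q+V$.

## 5. EXAMPLES

The algorithm is unchanged, so we refer to [5] for numerical experiments. The two examples below show that Condition B admits data for which certain steps of the original proof are not available as written.

**Example 5.1.** On $H_1=\mathbb R^2$, let
$$D=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad f=0.$$
Then $(B_4)$ holds with $\bar\eta=1$. For $\psi\in(0,1)$,
$$\|I-\psi D\|=\sqrt{(1-\psi)^2+\psi^2}>1-\psi.$$
So the estimate $\|I-\psi D\|\le1-\psi\bar\eta$, which [5] takes from [7], can fail when $D$ is not self-adjoint. Moreover, $I-D$ is a rotation, so $P_\Upsilon(I-D+\eta f)$ is not a contraction when $\Upsilon=\mathbb R^2$. Lemma 3.1 and Theorem 4.1 use neither property.

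**Example 5.2.** Let $C_2=H_2=\ell_2$, with standard basis $\{\xi_k\}$. Let $P$ be the projection onto the closed unit ball, and put $F_2(x,y):=\langle Px,y-x\rangle$. Since $P$ is monotone and continuous, $F_2$ satisfies Assumption 2.1. However, $\xi_1+\xi_k\rightharpoonup\xi_1$, while
$$F_2(\xi_1+\xi_k,-2\xi_1)=-2\sqrt2>-3=F_2(\xi_1,-2\xi_1)\qquad(k\ge2).$$
Thus $F_2$ is not weakly upper semicontinuous in its first argument, which is the property used in the limit passage for $F_2$ in [5]. It is nevertheless admissible in Theorem 4.1.

## 6. CONCLUSION

Under Conditions B and C, the strong convergence theorem of Uzor, Alakoya, and Mewomo follows from two estimates. Inequality (4.6) identifies weak limits as common solutions when the inner steps gain little. Inequality (4.7) shows that, for large $n$, an iteration that gains little must end near $x^*$. Every other iteration moves closer to $x^*$. The proof covers all the original hypotheses and parameter ranges, and does not need upper semicontinuity of $F_2$.
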